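\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\low}{\underline{\rho}}
\newcommand{\mm}{\mathfrak{m}}
\newcommand{\gr}{\mathfrak{g}}

\title{On the optimal control of entry-exit phenomena with several fast variables: the slow speed selects the eigenvalue}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study one entry-exit process in smooth fast-slow systems with one slow variable, any number of fast variables and an invariant critical line, when a bounded positive control multiplies the slow speed. For one fast variable, Borsotti, Kuehn and Sensi described the attainable exits by an integral equation. We show that with several fast variables the speed also decides \emph{which eigenvalue} of the fast linearization the orbit follows. We assume that this linearization belongs to an explicit residual class, that the real parts of its eigenvalues change sign only from negative to positive, and that the orbit enters along the leading eigenspace, away from spectral degeneracies.

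First, we characterize all sequences of eigenvalues that controlled orbits can follow in the singular limit. Second, we deduce that the planar equation becomes a pair of inequalities, and we solve the minimum-time problem for every attainable exit point. Controls converging to a constant in $C^\infty$ already reach an explicit window of exit points, which can be a half-line. Finally, away from spectral degeneracies, we prove that such vanishing modulations also select the next fast orbit within an open subset of a strong unstable manifold.
\end{abstract}

\section{Introduction}

An orbit of a fast-slow system can remain close to an invariant critical manifold long after this manifold has become repelling. With one fast variable, the orbit leaves when expansion has made up for the earlier contraction. This balance defines the \emph{entry-exit function} \cite{DMS}. Borsotti, Kuehn and Sensi \cite{BKS} turned it into a control problem by letting a control $u\in[u_m,u_M]$ multiply the slow speed. In their planar setting the control only changes the weights in the balance. The interval of attainable exit points therefore shrinks to a point as $u_M/u_m\to1$, and the exit point determines the subsequent fast flow.

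With several fast variables, a natural guess is to use the same formulas with the leading eigenvalue. Our aim is to show that this guess fails once eigenvalues interact, and to find the correct law. We consider
\begin{equation}\label{eq:model}
\begin{aligned}
\dot y&=\eps u(t)\,g(y,z,\eps)+h(y,z,\eps)\cdot z,\\
\dot z&=F(y,z,\eps)\,z,
\end{aligned}
\qquad (y,z)\in\R\times\R^n,
\end{equation}
where $F$ is a matrix. The slow time is $\tau=\eps t$, and \emph{fast orbits} are the orbits for $\eps=0$. We set $g_0(y)=g(y,0,0)$ and $A(y)=F(y,0,0)$. The real parts of the eigenvalues of $A(y)$, counted with multiplicity, are $\rho_1(y)\ge\dots\ge\rho_n(y)$.

A \emph{mode} is a simple real eigenvalue or a simple non-real conjugate pair. We use the same word for the corresponding real eigenline or eigenplane. A point $y$ is \emph{ordinary} if $A(y)$ has simple spectrum and different modes have different real parts. Otherwise it is \emph{special}. A point $y$ is \emph{coupled} if
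\[
\ell A'(y)x\ne0\quad\text{for all complex left and right eigenvectors $\ell$, $x$ of $A(y)$ with }\ell x=0 .
\]

\begin{definition}\label{def:regular}
The family $A$ is \emph{regular} if the following hold.
\begin{enumerate}[(R1)]
\item Special points are isolated, and each is a crossing or a collision. At a \emph{crossing}, the spectrum is simple, exactly two modes have the same real part, and the difference of their real parts changes sign. At a \emph{collision}, the only degeneracy is one real double eigenvalue, which splits into two real modes on one side and into a non-real pair on the other.
\item Coupled points are dense, and every crossing is coupled.
\item No non-real eigenvalue has constant argument on an interval.
\end{enumerate}
\end{definition}

Regular families are residual in $C^\infty(\R,\R^{n\times n})$; see Appendix \ref{app}.

Fix an entry point $y_\infty$. An \emph{itinerary} on $[y_\infty,b]$ is a left-continuous function $r$ that equals some $\rho_k$ on each piece of a finite partition, satisfies $r(y_\infty)=\rho_1(y_\infty)$, and \emph{has no downward jumps}. The highest itinerary is $\rho_1$. The lowest one steps down whenever it can:
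\begin{equation}\label{eq:low}
\low=\rho_k\ \text{ on }[p_{k-1},p_k),\qquad p_0=y_\infty,\quad p_k=\inf\{y\ge p_{k-1}:\rho_k(y)=\rho_{k+1}(y)\},
\end{equation}
with $\rho_{n+1}=-\infty$ and $\inf\emptyset=+\infty$. Given $y_E>y_\infty$, a measurable $U$ with values in $[u_m,u_M]$ and an itinerary $r$ on $[y_\infty,y_E]$, we call $(U,r,y_E)$ \emph{balanced}, with time $\tau_E$, if
\begin{equation}\label{eq:balanced}
\int_{y_\infty}^{y_E}\frac{r}{Ug_0}\dd y=0,\qquad \tau_E=\int_{y_\infty}^{y_E}\frac{\mathrm{d}y}{Ug_0}.
\end{equation}

As in \cite{BKS}, the slow dynamics take place in an $\eps^2$-neighborhood of $\{z=0\}$. Let $t_E$ be the first time $t\ge\eps^{-1/2}$ with $|z|=\eps^2$. The \emph{exit data} of the orbit are $(y(t_E),\eps t_E)$. A fast orbit tends to a point $(y,0)$, or leaves it, \emph{along a mode} if $z/|z|$ approaches that mode as $t\to+\infty$, or as $t\to-\infty$. A real mode has two \emph{sides}, namely its two half-lines. Finally, $W_k(y)$ is the strong unstable manifold of $(y,0)$ associated with the first $k$ eigenvalues; see Section \ref{sec:fast}.

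\begin{theorem}\label{teo:main}
Consider \eqref{eq:model} and assume that:
\begin{enumerate}[(a)]
\item the controls are measurable with values in $[u_m,u_M]$, where $0<u_m<u_M$;
\item $g,h,F$ are $C^\infty$, $g_0>0$, $\operatorname{sign}\rho_1(y)=\operatorname{sign}y$, and $\rho_k(y)\ge0$ implies $\rho_k>0$ on $(y,+\infty)$;
\item $A$ is regular;
\item $y_\infty<0$ is ordinary, and as $\eps\to0$ the initial conditions converge to a point whose fast orbit tends to $(y_\infty,0)$ along the leading mode.
\end{enumerate}
Then the following hold.
\begin{enumerate}[(i)]
\item Every finite limit $(y_E,\tau_E)$ of exit data, along any sequence $\eps\to0$ and for any controls, comes from a balanced triple $(U,r,y_E)$.
\item Conversely, for every balanced triple there are controls whose exit data converge to $(y_E,\tau_E)$ as $\eps\to0$. If $U\colon\R\to(u_m,u_M)$ is smooth, the control may be prescribed arbitrarily for $t<\eps^{-1/2}$, and afterwards one can take $u=U_\eps(y)$ with $U_\eps\to U$ in $C^\infty$.
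\item A given pair $(U,y_E)$, $y_E>y_\infty$, is part of a balanced triple if and only if
\begin{equation}\label{eq:ineq}
\int_{y_\infty}^{y_E}\frac{\low}{Ug_0}\dd y\ \le\ 0\ \le\ \int_{y_\infty}^{y_E}\frac{\rho_1}{Ug_0}\dd y .
\end{equation}
Let $Y_1\le Y_2$ be the positive zeros of $\int_{y_\infty}^y\rho_1/g_0$ and $\int_{y_\infty}^y\low/g_0$, equal to $+\infty$ if absent. Every finite $y_E\in[Y_1,Y_2]$ is attained in the limit by controls converging in $C^\infty$ to any given constant in $(u_m,u_M)$.
\item For every attainable $y_E$, the balanced triples have a least time $\mathcal T(y_E)$. If $Y_1\le y_E\le Y_2$, it is given by $U\equiv u_M$. Otherwise it is given by the threshold control \eqref{eq:opt1} or \eqref{eq:opt2}. If $\delta_\eps\to0$ slowly enough, the infimum of the slow exit times of \eqref{eq:model}, over controls with exit point within $\delta_\eps$ of $y_E$, converges to $\mathcal T(y_E)$.
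\item Let $k$ be the number of indices $j$ with $\rho_j(y_E)\ge r(y_E)$. In (i), a subsequence of the orbits, shifted in time, converges to a non-constant fast orbit in $W_k(y_E)$.

Conversely, in (ii) let $U$ be smooth with values in $(u_m,u_M)$ and let $y_E$ be ordinary. Let $\gamma$ be any fast orbit that leaves $(y_E,0)$ along the mode with real part $r(y_E)$. If $r$ follows a single simple real eigenvalue on all of $[y_\infty,y_E]$, assume also that $\gamma$ leaves on the side obtained by continuing the side of entry. Then $U_\eps\to U$ can be chosen so that the orbits, shifted in time, converge to $\gamma$.
\end{enumerate}
\end{theorem}

Convergence of orbits is uniform on compact time intervals. The orbits $\gamma$ in (v) fill an open subset of the $k$-dimensional manifold $W_k(y_E)$. For $n=1$ we have $\low=\rho_1$, and \eqref{eq:ineq} is the equation in \cite[Theorem 1(ii)]{BKS}. The theorem concerns one passage and gives no rate of convergence. Some coupling is necessary: for diagonal linear systems the speed cannot transfer amplitude between modes.

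\subsection{The toy model}\label{sec:toy}

Consider a damped buckling oscillator under a slowly increasing load:
\begin{equation}\label{eq:toy}
\dot y=\eps u(t),\qquad \dot z_1=z_2,\qquad \dot z_2=yz_1-2z_2-z_1^3 .
\end{equation}
The eigenvalues are $-1\pm\sqrt{1+y}$, and the only special point is a collision at $y=-1$. For eigenvalues $\lambda,\mu$, the left and right eigenvectors $\ell=(\lambda+2,1)$ and $x=(1,\mu)^T$ satisfy $\ell A'x=1$. Hence every point is coupled and $A$ is regular.

If $-1<y_\infty<0$, then $\low=\rho_1$ and the planar law holds. If $y_\infty<-1$, then $\low=\rho_2<0$ everywhere, so $Y_2=+\infty$. For example, $y_\infty=-10$ gives $Y_1=8$. The planar law applied to $\rho_1$ would confine the exit to a small neighborhood of $8$ when $u_M/u_m$ is close to $1$. In fact, every exit point $y_E\ge8$ is attainable at almost constant speed, and $\mathcal T(y_E)=(y_E+10)/u_M$. The control also chooses the side to which the oscillator buckles.

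\subsection{Related works}

The control problem and its planar solution are due to \cite{BKS}. Without control, multidimensional entry-exit relations are known in several structured settings. These include diagonal linearizations \cite{HR}, nilpotent blocks \cite{Bor}, mass-action networks \cite{BH} and analytic Hopf passages \cite{Nei}. The closest precedent for itineraries is the work of Kaklamanos, Kuehn, Popovi\'c and Sensi \cite{KKPS}. They study two real eigenvalues that intersect, and in a special configuration they find orbits which follow the subdominant one before switching. Such intersections are not generic and are excluded by (R1).

In non-Hermitian physics, adiabatic following is known for the dominant mode \cite{NR}, and noise is predicted to drive the state to that mode \cite{KGS}. Corrected protocols near exceptional points are designed in \cite{CR,COR}, and a non-uniform speed along a fixed loop is used for mode conversion in \cite{Wang}. The idea of changing growth rates by turning a solution slightly goes back to Millionshchikov \cite{Mil}; see \cite{CK} for bilinear control systems. Here the turn must be produced by the scalar speed alone. To our knowledge, the attainable exits had not been characterized when eigenvalues interact.

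We also use formal block diagonalization \cite{Was}, a dichotomy estimate of Levinson type \cite{Lev}, and an eigenvector test for controllability in the spirit of Hautus \cite{Hau}.

\subsection{Outline of the paper}

Section \ref{sec:multi} shows that every controlled orbit follows an itinerary. Section \ref{sec:steer}, the core of the paper, proves the converse. Section \ref{sec:opt} solves the minimum-time problem and gives an example with a crossing. Section \ref{sec:sens} discusses sensitivity and feedback.

\section{Multi-timescale analysis}\label{sec:multi}

Assumptions (a)--(d) are in force from now on. Replacing $y$ by $\int_0^y\mathrm{d}y/g_0$, we assume in all proofs that $g_0\equiv1$. All estimates are made on compact $y$-intervals, and $c,C$ denote positive constants independent of $\eps$. We write $v=1/u$ and $V=1/U$.

\subsection{Fast formulation}\label{sec:fast}

\begin{lemma}\label{lem:entry}
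For any controls, at time $t=\eps^{-1/2}$ we have $y=y_\infty+o(1)$ and $e^{-C/\sqrt\eps}\le|z|\le e^{-c/\sqrt\eps}$, and the component of $z$ on the leading mode is at least $c|z|$. No exit occurs in a fixed neighborhood of $y_\infty$.
\end{lemma}

\begin{proof}
Choose linear coordinates $(z_+,z_-)$ in which $A(y_\infty)$ is in real normal form, with $z_+$ the leading mode. In a small neighborhood of $(y_\infty,0)$ and for small $\eps$, the cone $|z_-|\le|z_+|$ is forward invariant and $-C\le\frac{\mathrm d}{\mathrm dt}\log|z|\le-c$. By (d) and continuous dependence, the orbit is in this neighborhood and in this cone at any large fixed time $t_*$. As long as it stays in the neighborhood, $|y(t)-y(t_*)|\le C(|z(t_*)|+\eps t)$. Let $\eps\to0$ and then $t_*\to\infty$.
\end{proof}

We will use the strong unstable manifold theorem \cite{HPS} in the following form. Let
\begin{equation}\label{eq:alpha}
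\max\{0,\rho_{k+1}(y_E)\}<\alpha<\rho_k(y_E).
\end{equation}
The fast orbits at distance $\OO(e^{\alpha t})$ from $(y_E,0)$ as $t\to-\infty$ form an immersed $k$-manifold $W_k(y_E)$. The points whose orbits are at distance at most $\delta_0e^{\alpha t}$ for all $t\le0$, with $\delta_0$ small, lie on a $C^1$ disk. The tangent space of this disk at $(y_E,0)$ projects isomorphically, in $z$, onto the spectral subspace of the first $k$ eigenvalues.

Suppose that $y_E$ is ordinary and that an orbit of $W_k(y_E)$ does not leave along the lowest of these modes. Then at arbitrarily negative times it is in a forward invariant cone around the higher modes, so it lies in some $W_j(y_E)$ with $j<k$. This is why the orbits $\gamma$ in Theorem \ref{teo:main}(v) fill an open subset of $W_k(y_E)$.

\subsection{Slow formulation}

While $|z|\le\eps^2$, the variable $y$ increases and can replace time. With $'=\mathrm d/\mathrm dy$ and $M(y,\eps)=F(y,0,\eps)/g(y,0,\eps)=A(y)+\OO(\eps)$, we obtain
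\begin{equation}\label{eq:slow}
\eps z'=v(y)\,\big(M(y,\eps)+R\big)z,\qquad R=\OO(|z|/\eps),\qquad \tau'=v+\OO(\eps).
\end{equation}
The functions $w_\eps=\eps\log|z|$ are uniformly Lipschitz in $y$. The next lemma says that no control can move the orbit downward across a spectral gap.

\begin{lemma}\label{lem:cone}
Let $\rho_k>\rho_{k+1}$ on a compact interval $I$, and let $P(y)$ be the spectral projection for the first $k$ eigenvalues. Suppose that solutions of \eqref{eq:slow}, with $R=\OO(\eps)$, satisfy $|Pz|\ge c|z|$ at points $a_\eps\in I$. Then for each $\sigma>0$ we have $|z-Pz|/|z|\to0$ uniformly for $y\in I$ with $y\ge a_\eps+\sigma$.
\end{lemma}

\begin{proof}
It suffices to treat finitely many short overlapping intervals in turn. On each, a smooth $y$-dependent linear change of coordinates splits $A$ into blocks $A_\pm$ such that $\langle A_+x,x\rangle\ge\langle A_-\tilde x,\tilde x\rangle+c$ for all unit vectors $x,\tilde x$. In these coordinates the ratio $\chi=|z_-|/|z_+|$ satisfies
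\[
\eps\chi'\le-c\chi+C\eps(1+\chi)^2 .
\]
A ratio that is initially bounded therefore decreases to $\OO(\eps)$ at rate $c/\eps$.
\end{proof}

\begin{lemma}\label{lem:itin}
Every itinerary satisfies $\low\le r\le\rho_1$. For a balanced triple, $y_E>0$, $r(y_E)>0$, and
\[
w(y):=\int_{y_\infty}^y rV<0\qquad\text{for }y_\infty<y<y_E .
\]
\end{lemma}

\begin{proof}
An itinerary takes no values in a gap $(\rho_{k+1},\rho_k)$ and cannot jump down across it. Induction on $k$ gives $r\ge\rho_k$ on $[p_{k-1},p_k]$. By (b), once $r\ge0$ at some point, $r>0$ at all later points. Since $r<0$ for $y<0$, the remaining claims follow.
\end{proof}

\subsection{Unified formulation}\label{sec:unified}

\begin{proof}[Proof of Theorem \ref{teo:main}(i)]
By Lemma \ref{lem:entry}, $y_E>y_\infty$. Pass to a subsequence along which $v\to V$ weakly-$*$, $w_\eps\to w$ uniformly, and $z/|z|$ converges at each point of a countable dense set of ordinary points. Then $U=1/V$ takes values in $[u_m,u_M]$, $\tau_E=\int V$, and $w(y_\infty)=w(y_E)=0$.

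At a point of the dense set, select the highest mode on which the limit direction has a non-zero component, and let $r$ be its real part. By Lemmas \ref{lem:entry} and \ref{lem:cone}, $r=\rho_1$ near $y_\infty$. Between consecutive special points the modes are strictly ordered. By Lemma \ref{lem:cone} the selected mode can only move up there, so it changes finitely often. Thus $r$ extends to a left-continuous function equal to some $\rho_k$ on each piece of a finite partition, which we take to contain the special points.

At a partition point $y_*$, let $k$ be the largest index with $\rho_k(y_*)=r(y_*)$. The gap $\rho_k>\rho_{k+1}$ persists near $y_*$, so Lemma \ref{lem:cone} gives $r(y_*+)\ge r(y_*)$. Hence $r$ is an itinerary.

Inside each piece, $z/|z|$ approaches the selected mode locally uniformly. Indeed, the lower components tend to zero by Lemma \ref{lem:cone}. If the higher ones did not, the same lemma would select a higher mode at later points of the piece. In coordinates where the selected mode is in real normal form, \eqref{eq:slow} gives $\eps(\log|z|)'=v(r+o(1))$. Therefore $w'=rV$, which proves \eqref{eq:balanced}.
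\end{proof}

\begin{proof}[Proof of the first part of Theorem \ref{teo:main}(v)]
By Lemma \ref{lem:itin} we can fix $\alpha$ as in \eqref{eq:alpha}. Choose linear coordinates $(z_+,z_-)$ adapted to this gap of $A(y_E)$. By Lemma \ref{lem:cone}, the orbit is in the cone $|z_-|\le|z_+|$ at time $t_E$. Near $(y_E,0)$ this cone is forward invariant, and in it $\frac{\mathrm d}{\mathrm dt}\log|z_+|\ge\alpha$. So $|z_+|$ reaches a small fixed level $\delta$ at a time $t_1=t_E+\OO(|\log\eps|)$, and $t_1-t_E\to\infty$. Moreover,
\[
|y(t)-y_E|+|z(t)|\le C\delta e^{\alpha(t-t_1)}+o(1)\qquad(t_E\le t\le t_1).
\]
Any limit of the orbits shifted by $t_1$ is thus a non-constant orbit in $W_k(y_E)$.
\end{proof}

\section{Control of the fast direction}\label{sec:steer}

Fix a smooth $V$ with values in $(1/u_M,1/u_m)$. We use two kinds of modulation. Short \emph{kicks} transfer a small amplitude between modes, and a slow bump changes the phase of a rotating mode. A quantity is \emph{negligible}, written $\OO(\eps^\infty)$, if it is $\OO(\eps^j)$ for every $j$.

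\subsection{Adiabatic frames}

\begin{lemma}\label{lem:frame}
Suppose that near a compact interval the spectrum of $A$ splits into disjoint, continuously varying groups, each invariant under conjugation. Let $T_0(y)$ be a smooth real frame adapted to this splitting. There are smooth matrices $T(y,\eps)$ and $D(y,\eps)$, with $T(y,0)=T_0(y)$ and $D$ block diagonal, such that
\begin{equation}\label{eq:frame}
\eps T'=V(MT-TD)+\OO(\eps^\infty).
\end{equation}
If $\tilde T$ is such a frame for another splitting and the same $V$, the blocks of $T^{-1}\tilde T$ that connect disjoint groups are negligible. If $V$ is replaced by $V+\theta\beta$, with $\beta$ smooth and $\theta$ small, the construction is smooth and uniform in $\theta$, and independent of $\theta$ outside $\operatorname{supp}\beta$.
\end{lemma}

\begin{proof}
Insert $T=T_0(\mathrm{Id}+\sum_{j\ge1}\eps^jS_j)$ and $D=\sum_{j\ge0}\eps^jD^{(j)}$, with $S_j$ block off-diagonal. At order $j$, the matrix $[D^{(0)},S_j]-D^{(j)}$ must equal an expression in the previous terms and their derivatives at the same point. Since the groups are disjoint, this has a unique solution. Borel summation gives $T$ and $D$.

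The matrix $S=T^{-1}\tilde T$ satisfies $\eps S'=V(DS-S\tilde D)+\OO(\eps^\infty)$. By the same unique solvability, its blocks between disjoint groups vanish at every order.
\end{proof}

We choose $T_0$ so that, at $\eps=0$, the block of a real mode is its eigenvalue, and that of a pair $\rho\pm i\omega$ is $\left(\begin{smallmatrix}\rho&-\omega\\ \omega&\rho\end{smallmatrix}\right)$. Near a collision the two colliding eigenvalues form one group. By scaling a Jordan basis and shortening the interval, we make its block as close as we wish to a multiple of the identity.

Write $z=T\zeta$. A family of orbits is \emph{locked} on a group at the point $y$ if the components of $\zeta(y)$ outside this group are $\OO(\eps^\infty)|\zeta(y)|$. By Lemma \ref{lem:frame} this does not depend on the frame. When $R$ is negligible and $v=V$, equation \eqref{eq:slow} becomes
\begin{equation}\label{eq:zeta}
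\eps\zeta'=VD\zeta+\OO(\eps^\infty)|\zeta| .
\end{equation}

\subsection{Kicks}

A \emph{kick} at $a$ is a control of the form
\[
v(y)=V(y)+\eta_s\big((y-a)/\eps\big),\qquad \eta\in C_c^\infty(0,1),
\]
where $\eta_s$ is the derivative of $\eta(s)$. We write $\|\eta\|$ for the $C^1$ norm. Let $\Phi$ be the propagator of $\eps z'=VMz$ from $a$ to $a+\eps$.

\begin{lemma}\label{lem:kick}
For $\|\eta\|\le1$ and $|R|\le1$, solutions of \eqref{eq:slow} satisfy
\begin{equation}\label{eq:kick}
z(a+\eps)=\Phi\Big[z(a)+\eps L(\eta)z(a)+\OO\big(\eps^2\|\eta\|+\|\eta\|^2+\sup|R|\big)|z(a)|\Big],
\end{equation}
where
\[
L(\eta)=-\int_0^1\eta(s)\,e^{-sB}A'(a)e^{sB}\dd s,\qquad B=V(a)A(a).
\]
The constants depend on $V$ only through its $C^1$ norm. If $a$ is coupled and $e$ is a unit vector, then $\eta\mapsto L(\eta)e$ maps onto $\R^n/\R e$. For $a$ in a compact set of coupled points, it has uniformly bounded right inverses with values in one finite-dimensional subspace of $C_c^\infty(0,1)$.
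\end{lemma}

\begin{proof}
Put $s=(y-a)/\eps$, and let $\Phi(s)$ be the unperturbed propagator up to $s$. Variation of constants gives
\[
\Phi^{-1}z(a+\eps)=z(a)+\int_0^1\eta_s\,\Phi(s)^{-1}M\Phi(s)\dd s\;z(a)+\OO(\|\eta\|^2+\sup|R|)|z(a)| .
\]
Since $M$ commutes with $VM$, we have $\frac{\mathrm d}{\mathrm ds}(\Phi(s)^{-1}M\Phi(s))=\eps\,\Phi(s)^{-1}M'\Phi(s)$. Integrate by parts and use $\Phi(s)=e^{sB}+\OO(\eps)$. This proves \eqref{eq:kick}.

Suppose that the map is not onto, and write $A=A(a)$. Then some covector $\ell\ne0$ satisfies $\ell e=0$ and $\psi(s):=\ell\, e^{-sA}A'(a)e^{sA}e\equiv0$. Decompose $\ell=\sum_{\lambda\in\Lambda}\ell_\lambda$ and $e=\sum_{\mu\in\tilde\Lambda}e_\mu$ into non-zero generalized eigenvectors. Take a real linear functional on $\mathbb C$ that is injective on the spectrum. Let $\lambda$ minimize it on $\Lambda$ and let $\mu$ maximize it on $\tilde\Lambda$. No other pair has the difference $\mu-\lambda$. Changing the sign of the functional if necessary, we have $\lambda\ne\mu$ unless $\Lambda=\tilde\Lambda=\{\lambda\}$.

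Let $\hat\ell=\ell_\lambda(A-\lambda)^i$ and $\hat e=(A-\mu)^je_\mu$ be non-zero, with $i$ and $j$ maximal. They are eigenvectors, and $\hat\ell\hat e=0$. This is clear if $\lambda\ne\mu$. Otherwise $\hat\ell\hat e=\ell(A-\lambda)^{i+j}e$, which vanishes by maximality if $i+j>0$ and equals $\ell e=0$ if $i=j=0$. The coefficient of $s^{i+j}e^{(\mu-\lambda)s}$ in $\psi$ is $(-1)^i\hat\ell A'(a)\hat e/(i!\,j!)$. It is non-zero because $a$ is coupled, a contradiction.

The last assertion follows by compactness in $(a,V(a),e)$.
\end{proof}

\subsection{Holding a mode and jumping upward}

In this subsection and the next we assume that $R$ in \eqref{eq:slow} is negligible uniformly in $z$. This assumption is removed in Proposition \ref{prop:follow}.

Let the spectrum be simple at $a$ and $b$, and let $a$ be coupled. We call $[a,b]$ \emph{elementary} for a group $\gr$ if some frame has blocks $\zeta=(\zeta_+,\zeta_0,\zeta_-)$, with $\zeta_0$ corresponding to $\gr$, such that at $\eps=0$
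\begin{equation}\label{eq:order}
\langle D_+x_+,x_+\rangle\ge\langle D_0x_0,x_0\rangle\ge\langle D_-x_-,x_-\rangle
\end{equation}
for all unit vectors, with strict inequalities on $(a,b)$. The outer blocks may be empty. Condition \eqref{eq:order} holds in two situations:
\begin{itemize}
\item $(a,b)$ contains no special point and $\gr$ is any mode. The endpoints may be crossings.
\item $[a,b]$ is a short interval around a collision, and $\gr$ is the colliding group or any other mode.
\end{itemize}

\begin{lemma}\label{lem:steer}
Let $[a,b]$ be elementary for $\gr$ and let $N\ge3$. Suppose that the orbits are locked at $a$ on a mode $\mm$. Assume either that $\mm\subset\gr$ (\emph{holding}), or that $\gr$ is a mode and $\mm$ belongs to the lower block (\emph{jumping}). For small $\eps$ there is a kick at $a$, with $\|\eta\|=\OO(\eps^{N-1})$, such that the orbits are locked on $\gr$ at $b$ and, uniformly on $[a+\eps,b]$,
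\begin{equation}\label{eq:growth}
w_\eps(y)=w_\eps(a)+\int_{a+\eps}^yV\,\frac{\langle D_0\zeta_0,\zeta_0\rangle}{|\zeta_0|^2}+o(1).
\end{equation}
If $\gr$ is a real mode, the side is preserved when holding and can be prescribed when jumping.
\end{lemma}

\begin{proof}
Write $a_1=a+\eps$ and $Z=|\zeta(a)|$. Let $q$ range over the closed unit ball of the $\zeta_+$-space. Put $e_0=0$ when holding, and let $e_0$ be any unit vector of the $\zeta_0$-space when jumping. By Lemma \ref{lem:kick} there is $\eta=\OO(\eps^{N-1})$, affine in $q$, such that
\[
\eps L(\eta)z(a)=\eps^NZ\,\Phi^{-1}T(a_1,\eps)(q,e_0,0)\quad\text{modulo }z(a).
\]
By \eqref{eq:frame}, $\Phi$ preserves the blocks up to negligible errors. Since $2N-2\ge N+1$, formula \eqref{eq:kick} gives
\begin{equation}\label{eq:afterkick}
\zeta_+(a_1)=\eps^NZ\big(q+\OO(\eps)\big),\qquad c\eps^NZ\le|\zeta_0(a_1)|\le|\zeta(a_1)|\le CZ .
\end{equation}
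When jumping, $\zeta_0(a_1)=\eps^NZ(e_0+\OO(\eps))$. When holding, $\zeta(a_1)$ differs from its value without the kick by $\OO(\eps^N)Z$.

On $[a_1,b]$, multiply the remainder in \eqref{eq:zeta} by a smooth cut-off equal to $1$ for $|\zeta|\le\eps^{-N-1}|\zeta_0|$ and to $0$ for $|\zeta|\ge2\eps^{-N-1}|\zeta_0|$. The remainder is now $\OO(\eps^\infty)|\zeta_0|$ everywhere. Solutions of this truncated equation exist on $[a_1,b]$, depend continuously on $q$, and have $\zeta_0\ne0$.

Let $\Psi_\pm$ be the propagators of $\eps\zeta_\pm'=VD_\pm\zeta_\pm$. The $\OO(\eps)$ part of $D$ changes growth factors only by bounded multiples. So \eqref{eq:order} gives, for $a_1\le\tilde y\le y\le b$,
\begin{equation}\label{eq:levinson}
\|\Psi_+(\tilde y,y)\|\,|\zeta_0(y)|\le C|\zeta_0(\tilde y)|,\qquad
\|\Psi_-(y,\tilde y)\|\,|\zeta_0(\tilde y)|\le C|\zeta_0(y)| .
\end{equation}
For $(\tilde y,y)=(a_1,b)$, strictness allows us to replace $C$ by $e^{-c/\eps}$. Variation of constants yields
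\begin{align}
\Psi_+(y,b)\zeta_+(b)&=\zeta_+(y)+\OO(\eps^\infty)|\zeta_0(y)|,\label{eq:plus}\\
\zeta_-(y)&=\Psi_-(y,a_1)\zeta_-(a_1)+\OO(\eps^\infty)|\zeta_0(y)|.\label{eq:minus}
\end{align}
By \eqref{eq:afterkick} and \eqref{eq:plus},
\[
G_1(q):=\eps^{-N}Z^{-1}\Psi_+(a_1,b)\zeta_+(b)=q+\OO(\eps).
\]
Brouwer's theorem, applied to $q\mapsto q-G_1(q)$, gives $q$ with $\zeta_+(b)=0$.

For this $q$, \eqref{eq:plus} shows that $|\zeta_+|/|\zeta_0|$ is negligible on $[a_1,b]$. By \eqref{eq:levinson} and \eqref{eq:minus}, the ratio $|\zeta_-|/|\zeta_0|$ is $\OO(\eps^{-N})$ throughout and negligible at $b$. So the cut-off equals $1$ along the solution, and the orbit is locked on $\gr$ at $b$. Also $w_\eps=\eps\log|\zeta_0|+o(1)$, which gives \eqref{eq:growth}. A scalar $\zeta_0$ keeps the sign it has at $a_1$.
\end{proof}

\subsection{Landing after a collision}

\begin{lemma}\label{lem:land}
Let $[a,b_0]$ be elementary for a colliding group, which is non-real to the left of the collision $y_*\in(a,b_0)$. Suppose that the orbits are locked on this pair at $a$. Fix a smooth $\beta\ge0$, $\beta\not\equiv0$, supported in $(a,y_*)$, and a small $\theta_0>0$. For every $b>y_*$ close enough to $y_*$, the conclusion of Lemma \ref{lem:steer} holds on $[a,b]$ with $V$ replaced by $V+\theta\beta$, for some $\theta=\theta(\eps)\in[-\theta_0,\theta_0]$, and with the orbits locked at $b$ on a prescribed side of a prescribed one of the two real modes.
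\end{lemma}

\begin{proof}
Repeat the previous proof with the extra parameter $\theta$. All estimates are uniform in $\theta$, and the frames near $a$ and $b$ do not depend on it. Let $\varphi$ be a continuous polar angle of $\zeta_0\in\R^2$ for the truncated equation, bounded at $a_1$. It is continuous in $(q,\theta)$.

Put $\sigma=b-y_*$. On $[y_*-\sigma,b]$ the angle changes by at most $C\sigma/\eps$, with $C$ independent of $\sigma$ and $\theta$. On $[a,y_*-\sigma]$ the block can be put in real normal form by an orientation-preserving change of frame independent of $\eps$. Its frequency $\omega$ has constant sign there. This change alters the total angle by an amount bounded in $\eps$. Hence, uniformly in $(q,\theta)$,
\[
\eps\varphi(b)=\Omega+\kappa\theta+\OO(\sigma)+o(1),\qquad \Omega=\int_a^{y_*-\sigma}\omega V,\quad\kappa=\int\omega\beta\ne0 .
\]
By Lemma \ref{lem:frame}, the prescribed side of the prescribed mode at $b$ is, up to a negligible error, a ray in the $\zeta_0$-plane. Choose an angle $\varphi^*$ of this ray with $|\varphi^*-\Omega/\eps|\le2\pi$. Then
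\[
G_2(q,\theta):=\eps\big(\varphi(b)-\varphi^*\big)/\kappa=\theta+\OO(\sigma)+o(1).
\]
For small $\sigma$ and then small $\eps$, the map $(q,\theta)\mapsto(q-G_1,\theta-G_2)$ sends $\{|q|\le1,\ |\theta|\le\theta_0\}$ into itself. At a fixed point, $\zeta_+(b)=0$ and $\varphi(b)=\varphi^*$. We conclude as in Lemma \ref{lem:steer}.
\end{proof}

\subsection{Following an itinerary}

Fix a coupled point $a_0\in(y_\infty,0)$ such that $[y_\infty,a_0]$ contains no special point.

\begin{proposition}\label{prop:follow}
Let $b>a_0$ be ordinary, and let $r$ be an itinerary on $[y_\infty,b]$ with $w=\int_{y_\infty}^y rV<0$ on $(y_\infty,b]$. Fix $\nu>0$, an integer $m\ge1$, and the controls for $t<\eps^{-1/2}$. For small $\eps$ there is a smooth admissible $v$, with $v-V$ supported in $[a_0,b)$, such that the orbits of \eqref{eq:model} satisfy
\[
\|v-V\|_{C^m}\le\nu,\qquad |w_\eps-w|\le\nu\ \text{ on }[a_0,b],
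\]
and are locked at $b$ on the mode with real part $r(b)$. If this mode is real, its side can be prescribed, unless $r$ follows a single simple real eigenvalue throughout. In that case the side is the continuation of the side of entry.
\end{proposition}

\begin{proof}
\emph{Adjusting the itinerary.} We modify $r$ on finitely many arbitrarily short intervals.

If $r$ jumps at $y_*$, we continue the old mode slightly past $y_*$, through the collision if it takes part in one. We then jump at an ordinary coupled point. The jump is still upward.

If $r$ is continuous at a crossing but changes mode there, then by (R1) the new mode is above the old one on one side of the crossing. We make the change at a nearby ordinary coupled point on that side.

Now the mode changes only by upward jumps at ordinary coupled points, or by passing through a collision in which it takes part. The function $w$ has changed arbitrarily little.

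\emph{Start.} Use $v=V$ up to $a_0$. By Theorem \ref{teo:main}(i) and Lemma \ref{lem:itin}, no exit occurs there. As in Section \ref{sec:unified}, the direction approaches the leading mode and $w_\eps\to w$. In particular $R$ is negligible on a left neighborhood of $a_0$. There, by \eqref{eq:zeta}, the bounded ratio $\chi$ of the lower components to the leading one satisfies $\eps\chi'\le-c\chi+\OO(\eps^\infty)$. So the orbits are locked on the leading mode at $a_0$, on the side of entry if this mode is real.

\emph{Induction.} Choose $\mu>0$ with $w\le-2\mu$ on $[a_0,b]$. We may assume that $\nu<\mu$, and that $\nu$ is small enough for $v$ to be admissible. Cut off $R$ so that it is unchanged for $|z|\le e^{-\mu/\eps}$ and vanishes for $|z|\ge2e^{-\mu/\eps}$. It is then uniformly negligible.

Divide $[a_0,b]$ at the crossings, at the jumps, and at the endpoints of short intervals around the collisions. By (R2) these endpoints can be taken coupled. Every piece is elementary for the group that $r$ follows. Apply Lemma \ref{lem:land} where that group turns from non-real to real, and Lemma \ref{lem:steer} on all other pieces. Each step provides the locking needed by the next.

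With $N=m+2$, the kicks are $\OO(\eps)$ in $C^m$. The bumps are small in $C^m$ if each $\theta_0$ is small. Away from collisions the integrand in \eqref{eq:growth} is $rV+\OO(\eps)$, and near collisions it is bounded. So $|w_\eps-w|\le\nu$ if the collision intervals are short. In particular $|z|\le e^{-\mu/\eps}$, and we have constructed orbits of the original system.

The side of a real mode is chosen at the last jump or landing, if there is one, and is preserved afterwards.
\end{proof}

\subsection{Leaving the critical manifold}\label{sec:exit}

\begin{proof}[Proof of Theorem \ref{teo:main}(ii) and of the second part of (v)]
Assume first that $U$ is smooth with values in $(u_m,u_M)$ and that $y_E$ is ordinary.

\emph{Step 1: choices.} Let $\mm$ be the last mode of $r$, with real part $\rho$ and frequency $\omega$. Choose a compact neighborhood $I$ of $y_E$ without special points, such that $\rho>0$ on $I$ and $r=\rho$ on $I\cap(-\infty,y_E]$. Fix a coupled $a<y_E$ in the interior of $I$. If $\mm$ is non-real, (R3) provides a smooth $\beta$, supported in $(a,y_E)$, with
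\[
\kappa:=\int\Big(\omega-\frac{\omega(y_E)}{\rho(y_E)}\,\rho\Big)\beta\ne0 .
\]
If $\mm$ is real, set $\beta=0$ and ignore $\theta$ and all angles below. On $I$ use the frame $(\zeta_+,\zeta_0,\zeta_-)$ for $\gr=\mm$ and $V+\theta\beta$, $|\theta|\le\theta_0$.

Fix $\alpha$ as in \eqref{eq:alpha} and a small level $\delta>0$, independent of the tolerances $\nu$ and $\theta_0$. Let $\gamma(0)$ be the first point of $\gamma$ with $|\zeta_0|=\delta$, in the frame at $\eps=0$. Let $\xi^*=\zeta_+/\delta$ at this point. Since $\gamma$ leaves along $\mm$, we may assume $|\xi^*|\le1/2$. For (ii) alone, take $\xi^*=0$ and impose no side or angle.

Apply Proposition \ref{prop:follow} up to $a$, with the side of $\gamma$ if $\mm$ is real. At $a$ apply the holding kick of Lemma \ref{lem:steer}, with parameter $q$. Let $t_a$ be the time at which it ends, and use $v=V+\theta\beta$ afterwards.

\emph{Step 2: truncation.} By \eqref{eq:frame}, system \eqref{eq:model} reads
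\[
\dot y=\eps g(y,0,\eps)/v+\OO(|\zeta|),\qquad
\dot\zeta=g(y,0,\eps)D\zeta+\OO(\eps^\infty+|\zeta|)\,|\zeta| .
\]
Multiply both remainders by a cut-off equal to $1$ for $|\zeta|\le2|\zeta_0|$ and to $0$ for $|\zeta|\ge3|\zeta_0|$. While $y\in I$ and $|\zeta_0|\le\delta$, the modulus and the angle of $\zeta_0$ satisfy
\begin{equation}\label{eq:rate}
\tfrac{\mathrm d}{\mathrm dt}\log|\zeta_0|=\rho(y)+\OO(\eps+|\zeta_0|)\ge c,\qquad \dot\varphi=\omega(y)+\OO(\eps+|\zeta_0|).
\end{equation}
For $(\theta,x)$ near $(0,w(a))$, define smooth functions $Y$ and $\Omega$ by
\[
x+\int_a^{Y(\theta,x)}\rho\,(V+\theta\beta)=0,\qquad \Omega(\theta,x)=\int_a^{Y(\theta,x)}\omega\,(V+\theta\beta).
\]
Then $Y(0,w(a))=y_E$ and $\partial_\theta\Omega(0,w(a))=\kappa$.

By \eqref{eq:rate}, $|\zeta_0|$ reaches $\eps^2$ at $y=Y(\theta,w_\eps(a))+o(1)$. It then reaches $\delta$ after a further time $\OO(|\log\eps|)$, at a time $t_1$ that is continuous in $(q,\theta)$. During this last stage $y$ moves by at most $C|\zeta_0|+o(1)$. For small $\delta,\nu,\theta_0$, it therefore stays in $I$, to the right of $a+\eps$ and of $\operatorname{supp}\beta$, and the growth rate in \eqref{eq:rate} is at least $\alpha$. Moreover,
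\[
t_1-t_a\ge c/\eps,\qquad\eps\varphi(t_1)=\Omega(\theta,w_\eps(a))+o(1).
\]

\emph{Step 3: fixed point.} The ratio $\xi=\zeta_+/|\zeta_0|$ solves $\dot\xi=H(t)\xi+f(t)$, where
\[
\langle Hx,x\rangle\ge c|x|^2,\qquad |f(t)|\le\OO(\eps^\infty)+C\delta e^{-c(t_1-t)} .
\]
Let $\Psi$ be the propagator of $H$, so that $\|\Psi(t,s)\|\le e^{-c(s-t)}$ for $s\ge t$. Then
\begin{equation}\label{eq:xi}
\xi(t)=\Psi(t,t_1)\xi(t_1)-\int_t^{t_1}\Psi(t,s)f(s)\dd s .
\end{equation}
The integral is $\OO(\delta)$ for all $t$, and it is negligible for $t=t_a$. By \eqref{eq:afterkick},
\[
G_1(q,\theta):=\eps^{-N}Z^{-1}|\zeta_0(t_a)|\,\Psi(t_a,t_1)\big(\xi(t_1)-\xi^*\big)=q+\OO(\eps).
\]
Choose an angle $\varphi^*$ of the $\zeta_0$-component of $\gamma(0)$ within $2\pi$ of $\Omega(0,w_\eps(a))/\eps$. Put $G_2=\eps(\varphi(t_1)-\varphi^*)/\kappa$. For small $\nu,\theta_0$ we have $|G_2-\theta|\le\theta_0/2+o(1)$. Brouwer's theorem gives a common zero of $G_1$ and $G_2$.

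For this zero, \eqref{eq:xi} gives $|\xi|\le1/2+\OO(\delta)$. The analogous forward estimate gives $|\zeta_-|/|\zeta_0|=\OO(\delta)$. So the cut-off equals $1$ and we have an orbit of \eqref{eq:model}. Since $|z|$ is comparable to $|\zeta_0|$, its exit data are $(y_E,\tau_E)+\OO(\nu+\theta_0)+o(1)$.

\emph{Step 4: limit.} Let $\nu,\theta_0\to0$ and $m,N\to\infty$ slowly as $\eps\to0$, with $N=m+2$. Then $U_\eps=1/v\to U$ in $C^\infty$, and the exit data converge. Any limit of the orbits shifted by $t_1$ is a fast orbit with $|y-y_E|+|z|\le C\delta e^{\alpha t}$ for $t\le0$. The orbit $\gamma$ obeys the same bound. Both lie on the disk of Section \ref{sec:fast}, which is a graph over $(\zeta_+,\zeta_0)$. They have the same $(\zeta_+,\zeta_0)$ at $t=0$, so they coincide.

\emph{Step 5: the remaining cases of (ii).} Extend $r$ beyond $y_E$ by the last $\rho_k$, and extend $U$ admissibly if necessary. Since $r(y_E)>0$, the exit point and time in \eqref{eq:balanced} depend continuously on $V\in L^1_{\mathrm{loc}}$. If $U$ is smooth with interior values but $y_E$ is special, adding to $V$ a small bump in $(a_0,0)$ moves $y_E$ to a nearby ordinary point. A general $V$ is an $L^1_{\mathrm{loc}}$ limit of smooth functions with values in $(1/u_M,1/u_m)$. In both cases a diagonal argument concludes the proof. For smooth $U$ with interior values, we have obtained $U_\eps=U$ on $(-\infty,a_0]$.
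\end{proof}

\begin{remark}
If $\gamma$ tends to a new ordinary entry point $y<0$ along the leading mode, then (d) holds again. Finitely many passages can thus be concatenated. In contrast with \cite{BKS}, the fast orbit between two passages is chosen by the control.
\end{remark}

\section{Minimum-time optimal control problems}\label{sec:opt}

\subsection{Admissibility of the target}

\begin{proof}[Proof of Theorem \ref{teo:main}(iii)]
Lemma \ref{lem:itin} shows that \eqref{eq:ineq} is necessary. Conversely, let $r_s=\low$ on $[y_\infty,s]$ and $r_s=\rho_1$ on $(s,y_E]$. This is an itinerary, and $\int r_sV$ varies continuously between the two integrals in \eqref{eq:ineq}. It therefore vanishes for some $s$. For constant $U$, condition \eqref{eq:ineq} means $Y_1\le y_E\le Y_2$, and (ii) applies.
\end{proof}

We can now list all attainable exit points. Let $y_E^{\min}$ solve the first equation of \eqref{eq:balanced} for $r=\rho_1$, with $U=u_M$ where $\rho_1<0$ and $U=u_m$ elsewhere. Let $y_E^{\max}$ solve it for $r=\low$, with $U=u_m$ where $\low<0$ and $U=u_M$ elsewhere. Each is $+\infty$ if there is no positive solution.

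The right inequality in \eqref{eq:ineq} can be met exactly when $y_E\ge y_E^{\min}$, and the left one exactly when $y_E\le y_E^{\max}$. If both can be met, join the corresponding functions $V$ by a segment. At each point of the segment at least one inequality holds, so by connectedness both hold somewhere. The attainable exit points are thus the finite points of $[y_E^{\min},y_E^{\max}]$.

\subsection{Derivation of the optimal control}

For $y_E>Y_2$, an optimal control is
\begin{equation}\label{eq:opt1}
U=\begin{cases}u_m&\text{where }\low<-\vartheta,\\ u_M&\text{where }\low>-\vartheta,\end{cases}
\qquad\text{with}\quad\int_{y_\infty}^{y_E}\frac{\low}{Ug_0}\dd y=0 .
\end{equation}
For $y_E<Y_1$, it is
\begin{equation}\label{eq:opt2}
U=\begin{cases}u_m&\text{where }\rho_1>\vartheta,\\ u_M&\text{where }\rho_1<\vartheta,\end{cases}
\qquad\text{with}\quad\int_{y_\infty}^{y_E}\frac{\rho_1}{Ug_0}\dd y=0 .
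\end{equation}
The threshold $\vartheta\ge0$ and the values on its level set are chosen to satisfy the integral condition. The proof is the multiplier argument of \cite[Theorem 2]{BKS}.

\begin{proof}[Proof of Theorem \ref{teo:main}(iv)]
If $Y_1\le y_E\le Y_2$, then $U\equiv u_M$ satisfies \eqref{eq:ineq} and is clearly optimal.

Let $Y_2<y_E\le y_E^{\max}$. For controls of the form \eqref{eq:opt1}, the integral $\int\low V$ is positive for large $\vartheta$ and non-positive for $\vartheta=0$. It is monotone in $\vartheta$, and its jumps are filled by varying $V$ on the level set. So some such $V^*$ has $\int\low V^*=0$, and it satisfies \eqref{eq:ineq}. For any $V$ satisfying \eqref{eq:ineq}, we have $(\low+\vartheta)(V-V^*)\ge0$ pointwise. Hence
\[
\vartheta\int(V-V^*)\ge-\int\low\,V\ge0 .
\]
If $\vartheta>0$, then $V^*$ is optimal. If $\vartheta=0$, equality forces $V=V^*$ almost everywhere, because $\low$ has at most one zero. The case $y_E<Y_1$ is the same, with $-\rho_1$ in place of $\low$.

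Finally, by (i) the lower limit of the infimal exit times is at least $\mathcal T(y_E)$ whenever $\delta_\eps\to0$. By (ii) the upper limit is at most $\mathcal T(y_E)$, provided $\delta_\eps$ exceeds the error in the exit point of the controls constructed there.
\end{proof}

\subsection{An example with a crossing}

Let $n=3$ and $g_0\equiv1$. Let $K$ be the matrix with all entries equal to $1$, and put
\[
A(y)=e^{yK}\begin{pmatrix}(y-1)/2&0&0\\0&y&-1\\0&1&y\end{pmatrix}e^{-yK}.
\]
The only special point is a crossing at $y=-1$. For eigenvalues $\lambda\ne\mu$ we have $\ell A'x=(\mu-\lambda)\,\ell^0Kx^0$, where $\ell^0$ and $x^0$ are among the vectors $(1,0,0)$ and $(0,1,\pm i)$. None of these has zero sum. So every point is coupled, and $A$ is regular.

For $y_\infty=-3$ we have $\low=(y-1)/2$ and $\rho_1=\max\{y,(y-1)/2\}$. Hence $[Y_1,Y_2]=[\sqrt7,5]$, and all these exit points are attainable at almost constant speed. At $y_E=5$ the orbit leaves along the weakest of three unstable eigenvalues. The control then selects one of a two-parameter family of fast orbits.

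\section{Sensitivity and feedback}\label{sec:sens}

The modulations in Theorem \ref{teo:main} vanish in $C^\infty$. This has a consequence for the autonomous systems obtained by setting $u=U(y)$. Let $\mathcal U$ be the set of smooth functions $\R\to(u_m,u_M)$, with the topology of $C^\infty$ convergence on compact sets. It is a $G_\delta$ subset of a Fr\'echet space, hence a Baire space.

\begin{proposition}
Suppose that the fast orbit in (d) stays in $\{y<a_0\}$ for $t\ge0$. For $U$ in a residual subset of $\mathcal U$, every $y_E>y_\infty$ for which both inequalities in \eqref{eq:ineq} are strict is an accumulation point, as $\eps\to0$, of the exit points of \eqref{eq:model} with $u=U(y)$. If such a $y_E$ exists, the exit point has no limit.
\end{proposition}

\begin{proof}
For rational $Y>0$, let $\mathcal U_Y$ be the open set of $U$ for which \eqref{eq:ineq} is strict at $Y$. For large $j$, let $O_{Y,j}$ be the set of $U$ with the following property for some $\eps<1/j$. The orbit has $|z|<\eps^2$ from time $\eps^{-1/2}$ until $y=Y-1/j$, and it has $|z|>\eps^2$ at a later time before $y$ reaches $Y+1/j$.

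This set is open. It is dense in $\mathcal U_Y$ by Section \ref{sec:exit}: since $U_\eps=U$ for $y\le a_0$, the modulation does not affect the entry. The union of $O_{Y,j}$ with the complement of $\overline{\mathcal U_Y}$ is therefore open and dense. Intersect these sets over $Y$ and $j$, and recall that the set of accumulation points is closed.
\end{proof}

Holding a subdominant mode is unstable, so the open-loop controls need very precise tuning. If all points are coupled, as in both our examples, feedback reduces the required precision to a power of $\eps$.

\begin{proposition}
Let $\bar v,\bar z$ be given by Proposition \ref{prop:follow}, with $\nu$ small, and suppose that every point of $[a_0,b]$ is coupled. For $y\ge a_0$, add to $F$ an unknown measurable matrix $\Delta(t)$ with $|\Delta|\le\eps^3$. Suppose that $z/|z|$ is measured at the points $y_j=a_0+j\eps$ with error at most $\eps^3$. Then, for small $\eps$, there is a feedback $v=\bar v+\OO(\eps^2)$ such that $|z-\bar z|=\OO(\eps^2)|\bar z|$ on $[a_0,b]$ for every such $\Delta$.
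\end{proposition}

\begin{proof}
At $y_j$, write $\bar e=\bar z/|\bar z|$ and $z=\mu_j|\bar z|(\bar e+d_j)$ with $d_j\perp\bar e$. Initially $\mu_0=1$ and $d_0=0$. Suppose that $|d_j|\le C_1\eps^3$ and $1/2\le\mu_j\le2$. The measurement gives $\hat d_j=d_j+\OO(\eps^3)$.

Apply Lemma \ref{lem:kick} with $\bar v$ in place of $V$. Choose a kick with $\eps L(\eta)\bar e=-\hat d_j$ modulo $\bar e$ and $\|\eta\|=\OO(\eps^2)$. Since $z$ is exponentially small, $R=\OO(\eps^3)$. By \eqref{eq:kick},
\[
|d_{j+1}|\le C\eps^3+\OO(\eps^4),\qquad \mu_{j+1}=\mu_j\big(1+\OO(\eps^3)\big),
\]
where $C$ does not depend on $C_1$. With $C_1=2C$ the induction runs for the required $\OO(1/\eps)$ steps, and $\mu_j=1+\OO(\eps^2)$. Between measurements, the additional relative error is $\OO(\|\eta\|+\eps^3)=\OO(\eps^2)$.
\end{proof}

\appendix
\section{Regular families are generic}\label{app}

We use Thom's jet transversality theorem \cite{Hir}: the smooth curves whose $1$-jets are transverse to countably many given submanifolds form a residual set. Such curves avoid the submanifolds of codimension at least two.

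Let $\Sigma\subset\R^{n\times n}$ be the closed semialgebraic set of matrices that have a multiple eigenvalue, or two modes with the same real part. Let $\Sigma_1$ consist of those with simple spectrum and exactly one such coincidence. Let $\Sigma_2$ consist of those whose only degeneracy is a real Jordan block of size two.

Matrices with an eigenvalue of geometric multiplicity at least two have codimension at least two \cite{Arn}. On all other matrices the characteristic polynomial is a submersion, so codimensions can be counted on the roots. A non-real double root, a triple root, or two simultaneous coincidences each remove at least two real parameters. Hence $\Sigma\setminus(\Sigma_1\cup\Sigma_2)$ is a finite union of submanifolds of codimension at least two.

The sets $\Sigma_1$ and $\Sigma_2$ are smooth hypersurfaces. They are defined locally by the difference of the two real parts and by the discriminant of the colliding pair, respectively. A curve that is transverse to both and avoids the rest of $\Sigma$ satisfies (R1).

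For a matrix with simple spectrum, each $\ell A'x$ is a non-zero linear function of $A'$. The jets $(A,A')$ with $A\in\Sigma_1$ that are not coupled therefore have codimension at least two. So generically every crossing is coupled.

Finally, fix a rational $y$. The families for which $y$ is ordinary and coupled, and for which the argument of each non-real eigenvalue has non-zero derivative at $y$, form an open dense set. Intersecting over all rational $y$ gives the rest of (R2), and (R3).

\end{document}
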